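# The Optimal Rank of a Pairwise Generator of Lévy Area

Claude

*Autonomous unpublished manuscript*

## Abstract

The Pair-net generator in LévyGAN attaches independent noise to each coordinate of a Brownian motion and computes each entry of the Lévy area from two coordinates. One trained net can therefore be run in any dimension. We ask how many features each coordinate must pass to the others for the output to be accurate.

We answer this for nets that combine $r$ arbitrary nonlinear features through a bilinear form. In dimension $d\ge 8$, the least rank $r$ that achieves total variation error $\varepsilon\le 1/2$ is, up to absolute constants,
$$\big(d+\log(1/\varepsilon)\big)\log(d/\varepsilon).$$
In fixed dimension the optimal error is thus $\exp(-\Theta(\sqrt r))$, whereas the established series methods converge polynomially. In high dimension the optimal error falls from nearly one to nearly zero at rank of order $d\log d$. An optimal generator is explicit and needs no training: it is the classical Fourier series with its frequencies moved.

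## 1 Introduction

Consider a stochastic differential equation (SDE)
$$dX_t=f(X_t)\,dt+\sum_{i=1}^d g_i(X_t)\,dW^{(i)}_t$$
driven by a $d$-dimensional Brownian motion. If the vector fields $g_i$ do not commute, a scheme that sees only Brownian increments cannot in general exceed strong order $1/2$ [CC80]. Order one requires the following random matrix at every step. By scaling, it is enough to sample it on the unit interval.

**Definition 1.1.** The *Lévy area* is the antisymmetric $d\times d$ matrix with entries
$$A^{(i,j)}=\frac12\int_0^1\big(W^{(i)}_t\,dW^{(j)}_t-W^{(j)}_t\,dW^{(i)}_t\big).$$

Write $W=W_1$ and $x\wedge y=xy^\top-yx^\top$. Many samplers start from the Fourier series [KPW92, Wik01]
$$A=\frac1{2\pi}\sum_{k\ge1}\frac1k\,X_k\wedge(Y_k+\sqrt2\,W),\tag{1}$$
where $W,X_k,Y_k$ are independent standard Gaussian vectors in $\mathbb R^d$.

For fixed $d$, keeping $n$ terms gives an $L^2$ error of order $n^{-1/2}$. This order is optimal among approximations built from $n$ linear functionals of the path [Dic07]. A Gaussian approximation of the tail improves it to $n^{-1}$ [Wik01, MR21], and polynomial perturbations of the Gaussian law give higher polynomial orders [Dav, Fli16]. See [KR22, Fos24] for comparisons and for moment-matching methods.

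Almost-exact samplers are known for $d=2$ [GL94, MW14], the second with squared logarithmic cost. For general $d$, Dela Cruz and Oberhauser [DO26] showed that the singular values of $A$ are determinantal and have a Cauchy limit. As they point out, this does not provide a joint sample of $(W,A)$. The exact diffusion sampler of [BJL26] assumes uniform ellipticity, which $(W,A)$ lacks.

Jelinčič, Tao, Turner, Cass, Foster and Ni [JTT+23] took a generative approach. Their *Pair-net* gives each Brownian coordinate a noise vector that stands in for its path, and applies one function to every pair of coordinates. They train it with $d=4$, test it up to $d=8$, and caution that accuracy may decline in higher dimension. This raises the question studied here: *how large must the description of one coordinate be, as a function of the dimension and the accuracy?*

### 1.1 Our contributions

We measure size by the rank of the pair function (Definition 2.1). Let $r^*(d,\varepsilon)$ be the least rank of a Pair-net whose output $\tilde A$ satisfies $d_{\rm TV}\big((W,\tilde A),(W,A)\big)\le\varepsilon$ in dimension $d$.

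**Theorem 1.2 (Optimal rank).** There are absolute constants $c,C>0$ such that, for all $d\ge8$ and $0<\varepsilon\le1/2$,
$$c\Big(d+\log\frac1\varepsilon\Big)\log\frac d\varepsilon\;\le\; r^*(d,\varepsilon)\;\le\; C\Big(d+\log\frac1\varepsilon\Big)\log\frac d\varepsilon .$$
The upper bound holds for all $d\ge2$.

The upper bound comes from replacing the weights $1/k$ in (1) by $n$ explicit numbers. A sample costs the same as one from the truncated series, but for fixed $d$ the error is $O(e^{-c\sqrt n})$. We know of no earlier series approximation of $(W,A)$ for $d>2$ with a proved superpolynomial rate.

The lower bound allows any noise and any measurable features, with no moment assumptions. Learning the features therefore improves the rank of our generator by at most a constant factor. Moreover, although a $d\times d$ matrix has rank at most $d$, building Lévy area from independent coordinates requires rank of order $d\log d$. This resembles the logarithmic gain in support-size estimation [VV11].

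### 1.2 Outline and Common Notation

Section 2 defines the model and Section 3 constructs the generator. Section 4 gives three tests that detect a net of insufficient rank, and deduces Theorem 1.2. Section 5 applies the generator to SDEs. The remaining proofs are in the appendices. We use the following notation.

1. $c,C$ are positive absolute constants that may change from line to line. Numbered constants are fixed.
2. For antisymmetric matrices, $\langle\Lambda,A\rangle=\sum_{i<j}\Lambda_{ij}A_{ij}$ and $|\Lambda|^2=\langle\Lambda,\Lambda\rangle$. Thus $\langle\Lambda,x\wedge y\rangle=x^\top\Lambda y$.
3. $\|\cdot\|$, $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_1$ are the operator, Hilbert–Schmidt and trace norms.
4. $M_S$ is the principal submatrix of $M$ on the index set $S$. A scalar added to a matrix means that multiple of the identity $I$.
5. $L=\log(1/\varepsilon)$.

## 2 The Pair-net Architecture

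Counting noise variables alone does not measure the size of a Pair-net. A single real variable can measurably encode a whole Brownian path, and the Lévy area is then an exact pair function. We count instead the features through which two coordinates interact.

**Definition 2.1 (Pair-net of rank at most $r$).** Let $Z^{(1)},Z^{(2)},\dots$ be i.i.d. in a measurable space $\mathcal Z$, independent of the standard Gaussian increments $W^{(1)},W^{(2)},\dots$. Let $F:\mathbb R\times\mathcal Z\to\mathbb R^r$ be measurable and let $K\in\mathbb R^{r\times r}$ be antisymmetric. The output of the net is
$$\tilde A^{(i,j)}=F(W^{(i)},Z^{(i)})^\top K\,F(W^{(j)},Z^{(j)}).$$
We call $(W^{(i)},Z^{(i)})$ the $i$th *node*.

The net is defined in all dimensions at once, and its output always has matrix rank at most $r$. The first $n$ terms of (1) form a net of rank at most $2n$. Any deep network applied to each node, followed by a bilinear layer, is also covered. A multilayer perceptron applied to the concatenated pair, as implemented in [JTT+23], need not have finite rank. Our lower bounds do not apply to it, nor to methods that draw fresh noise for each pair.

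## 3 Generator

Given $W$, the matrices $X_k\wedge(Y_k+\sqrt2W)$ are i.i.d. and symmetric in law. If $1/k$ is replaced by $1/x_k$, the conditional cumulants depend on the frequencies $x_k$ only through the sums $\sum_kx_k^{-2j}$. We therefore look for $n$ frequencies that nearly reproduce many of these sums. This is an equal-weight quadrature problem. In the classical version, degree $m$ needs about $m^2$ nodes, a phenomenon due to Bernstein (see [Kui93]).

**Definition 3.1 (Warped frequencies).** For integers $m,n\ge1$, put $\ell=(2n+1)/(2\pi)$, $b=\ell/m$ and
$$s(x)=\Big(\frac{x}{x+ib}\Big)^m\frac{x}{x+i\ell},\qquad \sigma(x)=\frac{s(x)+s(-x)}2,\qquad \varphi(x)=\int_0^x(1-\sigma(y))\,dy .$$
For $1\le k\le n$, let $x_k$ be the solution of $\varphi(x_k)=k$.

On the real line $\sigma=\operatorname{Re}s\in(-1,1)$, so $\varphi$ is increasing. The function $s$ is holomorphic in the upper half-plane and $1-s(x)=2i\ell/x+O(x^{-2})$ at infinity. Closing the contour gives
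$$\int_{\mathbb R}(1-\sigma)=2\pi\ell=2n+1.\tag{2}$$
Hence $\varphi(\infty)=n+\frac12$ and the $x_k$ are well defined. The low frequencies are very close to integers, and the high ones stand in for the whole tail of (1).

**Algorithm 1 (Area generation with warped frequencies).**

*Input:* an increment $w\in\mathbb R^d$ and precomputed frequencies $x_1,\dots,x_n$.

1. Draw independent standard Gaussian vectors $X_k,Y_k\in\mathbb R^d$ for $1\le k\le n$.
2. Return $\displaystyle \tilde A=\frac1{2\pi}\sum_{k=1}^n\frac1{x_k}\,X_k\wedge(Y_k+\sqrt2\,w)$.

This is a Pair-net of rank at most $2n$. It uses $2nd$ Gaussian variables and one matrix product.

**Theorem 3.2 (Generator error).** There is $C_0$ such that, for all $d\ge2$, $m\ge4$, $n\ge C_0m(d+m)$ and $w\in\mathbb R^d$,
$$d_{\rm TV}\big(\mathbb P_{\tilde A\mid W=w},\,\mathbb P_{A\mid W=w}\big)\le Cn\,(d+|w|^2)\,2^{-m/4}.$$

The proof, in Appendix A, moves the frequencies continuously from $k$ to $x_k$ while keeping the power sums almost constant. The low frequencies supply Gaussian smoothing, which turns this into a total variation bound with only polynomial loss in $d$.

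**Remark 3.3.** The output law is unchanged if we negate the $i$th coordinate of all $X_k$ and $Y_k$, or negate all $X_k$. These are the bridge-flipping symmetries of [JTT+23], so they need not be imposed.

## 4 Discriminator

In this section $\tilde A$ is the output of any Pair-net of rank at most $r$. The tests ignore $W$, and each is sharp in a different range of $\varepsilon$. They are proved in Appendix C.

The first test uses the diagonal of the resolvent. The output in dimension $d$ is a random principal submatrix of a larger output, at least half of whose eigenvalues vanish. Passing to the submatrix acts on the spectrum like free compression [NS96], and it hides the zero eigenvalues only at a limited rate.

**Proposition 4.1 (Resolvent test).** There are $c,d_0>0$ such that, if $d\ge d_0$ and $r\le c\,d\log d$, then in dimension $d$
$$d_{\rm TV}(\tilde A,A)\ge1-2e^{-\sqrt d/8}.$$

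The second test uses principal minors. These are unbounded, so total variation does not directly control their means. We exclude rare, very large minors by an expansion theorem for determinantal measures [AASV21].

**Proposition 4.2 (Determinant test).** There is $C_1\ge1$ such that, if $d\ge2$, $C_1\log d\le L\le d$ and $d_{\rm TV}(\tilde A,A)\le\varepsilon$ in dimension $d$, then $r\ge c\,dL$.

The third test uses the characteristic function at matrices of rank two. It transfers accuracy from dimension eight to a much larger dimension, by a quantitative form of Kingman's argument for spherically symmetric sequences [Kin72].

**Proposition 4.3 (Characteristic function test).** There is $L_0$ such that, if $L\ge L_0$ and $d_{\rm TV}(\tilde A,A)\le\varepsilon$ in dimension $8$, then $r\ge cL^2$.

*Proof of Theorem 1.2.* Take $n=\lceil C_0m(d+m)\rceil$ in Theorem 3.2 and average over $W$. The error is at most $Cd^22^{-m/8}$, so $m=\lceil C\log(d/\varepsilon)\rceil$ gives the upper bound.

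For the lower bound, note that passing to a corner of the matrix cannot increase total variation. There are three cases.

- If $L\ge d$, then $(d+L)(\log d+L)\le4L^2$. Apply Proposition 4.3.
- If $C_1\log d\le L\le d$, the product is at most $4dL$. Apply Proposition 4.2.
- Otherwise the product is at most $Cd\log d$. Apply Proposition 4.1, using $\varepsilon\le1/2$.

This leaves only a bounded set of pairs $(d,L)$, for which $r^*\ge1$ suffices. ∎

**Remark 4.4.** All three tests use only even functions of $\tilde A$. The lower bounds therefore also hold when the output is multiplied by an independent global sign, as in bridge-flipping.

## 5 SDE Example

A total variation bound passes to any numerical scheme, with no assumptions on the vector fields.

**Corollary 5.1.** Fix a time grid with $p$ steps and let $0<\delta\le1/2$. Run Algorithm 1 independently on each step, with Brownian scaling. There is a choice of $m$ and of
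$$n\le C\big(d+\log(p/\delta)\big)\log(dp/\delta)$$
with the following property. The samples can be coupled with a Brownian motion that has the same increments and, with probability at least $1-\delta$, the same Lévy areas on every step.

*Proof.* Choose $m,n$ as above with $\varepsilon=\delta/p$. On each step, couple $\tilde A$ and $A$ maximally given $W$, and draw a Brownian path from its conditional law given $(W,A)$. Do this independently for all steps, concatenate the rescaled paths, and take a union bound. ∎

For fixed $d$, fixed horizon and step size $h$, Milstein's scheme thus agrees with its exact-area version, outside an event of probability any prescribed power of $h$, using $O(\log^2(1/h))$ terms per step. The usual error bounds require order $h^{-1}$ terms for the truncated series and order $h^{-1/2}$ with a Gaussian tail [KR22].

## 6 Conclusion and Open Directions

Theorem 1.2 determines the order of the rank a pairwise generator needs, jointly in dimension and accuracy. We have not optimised the constants or run numerical experiments, so we make no claim about performance at small $n$.

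The sharp constant at the $d\log d$ threshold is open, as is the lower bound for $2\le d\le7$. It would also be interesting to have lower bounds in terms of network size for pair functions of infinite rank, and to know whether moving the frequencies helps at higher levels of the signature.

## A Proof of the Generator Error Bound

Put $N=\lfloor b/8\rfloor\le n$ and $J=\lfloor m/4\rfloor$. Since $b\ge C_0(d+m)/\pi$, choosing $C_0$ large ensures that $b\ge50m$ and that $N/(d+m)$ exceeds any prescribed constant.

### A.1 A path of frequencies

Let $\Omega=\{x:|x|<4\ell,\ \operatorname{Im}x>b/2\}$. The poles of $\sigma$ lie in $\Omega\cup(-\Omega)$. By (2), $\varphi$ continues analytically to the complement of this set, with periods in $(2n+1)\mathbb Z$. In particular $\operatorname{Im}\varphi$ is single-valued there.

**Lemma A.1.** If $\operatorname{Im}x>0$ and $x\notin\Omega$, then $\operatorname{Im}\varphi(x)>0$. On $\partial\Omega$ we have $\operatorname{Im}\varphi\ge b/200$ and $|\sigma|\le2$.

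*Proof.* First let $0\le\operatorname{Im}x\le b/2$ and $|x|\le4\ell$. Then $|s(-x)|\le1$ and $|s(x)|\le|x|/\sqrt{|x|^2+\ell^2}\le4/\sqrt{17}$, so $|\sigma(x)|\le0.99$. Integrating vertically from the real axis gives $\operatorname{Im}\varphi(x)\ge\operatorname{Im}x/100$.

Now let $|x|\ge4\ell$ and put $v=\ell/x$. Write $(1-y/m)^{-m}(1-y)^{-1}=\sum a_jy^j$. The $j$th coefficient of the first factor lies in $[1/j!,1]$, so $0\le a_j\le j+1$ and $a_2\ge5/2$. Since $s(x)=\sum a_j(-iv)^j$, we have
$$1-\sigma(x)=a_2v^2-a_4v^4+\cdots,\qquad \varphi(x)\equiv n+\tfrac12-\ell\Big(a_2v-\frac{a_4v^3}3+\cdots\Big)\pmod{2n+1}.\tag{3}$$
Thus $|1-\sigma|\le1/4$. Using $|\operatorname{Im}v^k|\le k|v|^{k-1}|\operatorname{Im}v|$, we obtain for $\operatorname{Im}x>0$
$$\operatorname{Im}\varphi(x)\ge\ell\,|\operatorname{Im}v|\Big(\frac52-\sum_{j\ge2}(2j+1)16^{1-j}\Big)\ge\frac{2\ell^2\operatorname{Im}x}{|x|^2}.$$
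The two cases give all the claims. ∎

For $0\le\theta<1$ and every $k\ge1$, define
$$\varphi_\theta(x)=(1-\theta)x+\varphi(\theta x),\qquad x_k(\theta)=\varphi_\theta^{-1}(k),\qquad u_k(\theta)=(2\pi x_k(\theta))^{-2}.$$
Then $x_k(0)=k$. As $\theta\to1$, $x_k(\theta)$ tends to $x_k$ for $k\le n$ and to infinity for $k>n$. We define $u_k(1)$ by the limit. Dots denote derivatives in $\theta$.

**Lemma A.2.**

1. For every $k$, $u_k(\theta)\le k^{-2}$ and $\int_0^1|\dot u_k|\,d\theta\le k^{-2}$.
2. For $k\le N$, $|k/x_k-1|\le4^{-m}$.
3. For $1\le j\le J$ and $0<\theta<1$, $\big|\sum_{k>N}\dot u_ku_k^{j-1}\big|\le Cn2^{-m}N^{-2j}$.

*Proof.* On the real line, $\varphi_\theta'(x)=1-\theta\sigma(\theta x)\in(0,2)$ and $\partial_\theta\varphi_\theta(x)=-x\sigma(\theta x)$. Hence $x_k(\theta)\ge k/2$, so $u_k\le(\pi k)^{-2}$, and
$$\dot u_k=-2u_k\rho_k,\qquad\rho_k=\frac{\sigma(\theta x_k(\theta))}{1-\theta\sigma(\theta x_k(\theta))}\ge-1 .$$
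It follows that $\int|\dot u_k|\le u_k(0)+2\int(\dot u_k)_+\le5(\pi k)^{-2}$. This proves 1.

On $[0,b/4]$ we have $|\sigma(\theta x)|\le(x/b)^m\le4^{-m}$. For $k\le N$ this gives $x_k(\theta)\le b/4$ and $|k/x_k(\theta)-1|\le4^{-m}$, which proves 2. Since $2j\le m/2$, it also gives
$$\sum_{k\le N}x_k(\theta)^{-2j}|\rho_k|\le2Nb^{-2j}4^{-(m-2j)}\le2Nb^{-2j}2^{-m}.\tag{4}$$

For 3, put $g(x)=x^{-2j}\sigma(\theta x)$. This even rational function vanishes at $0$ and is $O(x^{-2})$ at infinity. The function $\pi g\cot(\pi\varphi_\theta)$ is odd and single-valued outside $\pm\Omega/\theta$. By Lemma A.1 its only possible poles there are the points $\pm x_k(\theta)$, each with residue $x_k(\theta)^{-2j}\rho_k$. By (3), the cotangent is bounded on the large circles on which $(1-\theta)|x|$ is an integer. The residue theorem gives
$$\sum_{k\ge1}x_k(\theta)^{-2j}\rho_k=-\frac1{2i}\oint_{\partial\Omega/\theta}g\cot(\pi\varphi_\theta)\,dx .\tag{5}$$

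Next, $\oint_{\partial\Omega/\theta}g\,dx=0$. Indeed, $x^{-2j}s(\theta x)$ has no pole inside the contour, while $x^{-2j}s(-\theta x)$ has no pole outside it and is $O(x^{-2})$. So we may replace $\cot$ by $\cot+\,i$ in (5).

On the contour, Lemma A.1 gives $|\cot(\pi\varphi_\theta)+i|\le Ce^{-b/50}\le C2^{-m}$ and $|g|\le2(2\theta/b)^{2j}$. The contour has length at most $C\ell/\theta$. Hence (5) is at most $Cn(2/b)^{2j}2^{-m}$ in absolute value. Remove the terms $k\le N$ using (4), and multiply by $2(2\pi)^{-2j}$. ∎

### A.2 Gaussian smoothing

If a function of the antisymmetric matrix $\Lambda$ is the Fourier transform of a complex measure, let $\|\cdot\|_*$ denote the total variation norm of that measure. This norm is submultiplicative, and characteristic functions have norm one. Put $V=-\Lambda^2=\Lambda^\top\Lambda$. Let $G$ be antisymmetric with independent $\mathcal N(0,\tau)$ entries above the diagonal.

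**Lemma A.3.** For $j\ge1$ and any real $d\times d$ matrix $B$,
$$\big\|e^{-\tau|\Lambda|^2/2}\operatorname{tr}(BV^j)\big\|_*\le\|B\|_1\big(C(d+j)/\tau\big)^j .$$

*Proof.* Write $\operatorname{tr}(BV^j)=q(\Lambda)=\sum_{|\alpha|=2j}q_\alpha\Lambda^\alpha$. With respect to the law of $G$, the measure in question has density $(-\tau)^{-j}\sum q_\alpha\mathrm{He}_\alpha(G/\sqrt\tau)$, where $\mathrm{He}_\alpha$ are the Hermite polynomials. Its $L^1$ norm is at most its $L^2$ norm, which is
$$\tau^{-j}\Big(\sum q_\alpha^2\,\alpha!\Big)^{1/2}=\tau^{-j}\big(\mathbb E|q(\Xi)|^2\big)^{1/2}.$$
Here $\Xi=-\Xi^\top$ has independent standard complex Gaussian entries above the diagonal. Finally $|q(\Xi)|\le\|B\|_1\|\Xi\|^{2j}$. Gaussian concentration and $\mathbb E\|\Xi\|\le C\sqrt d$ give $\mathbb E\|\Xi\|^{4j}\le(C(d+j))^{2j}$. ∎

### A.3 Proof of Theorem 3.2

Fix $W=w$, write $Y_k'=Y_k+\sqrt2w$, and put
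$$H=\sum_{k\le N}\frac{X_k\wedge Y_k'}{2\pi k},\qquad T_\theta=\sum_{k>N}\sqrt{u_k(\theta)}\,X_k\wedge Y'_k .$$
Then $A=H+T_0$. The matrix $\tilde A$ is obtained from $H+T_1$ by multiplying $X_k$ by $k/x_k$ for $k\le N$. By Lemma A.2(2), this changes the law by at most $CNd\,4^{-m}$ in total variation.

*Step 1: extracting Gaussian noise.* The least singular value of an $N\times d$ standard Gaussian matrix is below $\sqrt N-\sqrt d-t$ with probability at most $e^{-t^2/2}$ [DS01]. As $N\ge16d$, we have $\sum_{k\le N}X_kX_k^\top\succeq(N/4)I$ outside an event of probability at most $e^{-N/32}$. Given such $X_k$, the matrix $H$ is Gaussian and
$$\operatorname{Var}\langle\Lambda,H\rangle=\sum_{k\le N}\frac{|\Lambda X_k|^2}{(2\pi k)^2}\ge\tau|\Lambda|^2,\qquad\tau=\frac1{8\pi^2N}.$$
It is therefore distributed as $G$ plus an independent matrix. Writing $\Phi_\theta$ for the characteristic function of $G+T_\theta$, with $G$ independent of $T_\theta$, we get
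$$d_{\rm TV}(H+T_0,H+T_1)\le e^{-N/32}+\|\Phi_1-\Phi_0\|_*.\tag{6}$$

*Step 2: differentiating one term.* Let $R=(I+uV)^{-1}$. The characteristic function of $\sqrt u\,X\wedge Y'$ is
$$\chi_u=\mathbb E\,e^{-uY'^\top VY'/2}=(\det R)^{1/2}\exp\big(-w^\top(I-R)w\big).$$
Hence $-2\partial_u\log\chi_u=\operatorname{tr}(VR)+2w^\top VR^2w$. Insert the identities
$$R=\sum_{j=1}^J(-uV)^{j-1}+(-uV)^JR,\qquad R^2=\sum_{j=1}^Jj(-uV)^{j-1}+(-uV)^J(R^2+JR).$$
Under the weight $e^{-uY'^\top VY'/2}/\chi_u$, the vector $Y'$ has law $\mathcal N(\sqrt2Rw,R)$. This lets us write the remainder as an expectation:
$$-2\partial_u\chi_u=\chi_u\sum_{j=1}^J(-u)^{j-1}\operatorname{tr}\big((I+2jww^\top)V^j\big)+(-u)^J\,\mathbb E\Big[e^{i\sqrt uX^\top\Lambda Y'}(Y'+\sqrt2Jw)^\top V^{J+1}Y'\Big].\tag{7}$$

*Step 3: integrating along the path.* We have $\Phi_\theta=e^{-\tau|\Lambda|^2/2}\prod_{k>N}\chi_{u_k}$, so
$$\Phi_1-\Phi_0=\int_0^1e^{-\tau|\Lambda|^2/2}\sum_{k>N}\dot u_k\,(\partial_u\chi_u)\big|_{u=u_k}\prod_{l>N,\ l\ne k}\chi_{u_l}\,d\theta .$$
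This converges absolutely for each $\Lambda$, by Lemma A.2(1). Substitute (7).

In the $j$th main term, the dependence on $k$ factors out as $\sum_{k>N}\dot u_ku_k^{j-1}$, which Lemma A.2(3) controls. In the remainder, fix $X$ and $Y'$, so that the exponential is a characteristic function, and use $\sum_{k>N}\int|\dot u_k|u_k^J\le N^{-2J-1}$. Lemma A.3 then gives
$$\|\Phi_1-\Phi_0\|_*\le C(d+|w|^2)\Big(n2^{-m}\sum_{j=1}^Jj\kappa^j+JN\kappa^{J+1}\Big),\qquad\kappa=\frac{C(d+m)}N .$$
Choose $C_0$ so that $\kappa\le1/4$ and $N\ge32m$. Then (6) is at most $Cn(d+|w|^2)2^{-m/4}$. ∎

## B Some Analytic Lemmas and Properties of Lévy Area

### B.1 From approximation to rank

The first lemma is a form of the classical two-constants theorem.

**Lemma B.1.** Let $f$ be holomorphic with $\operatorname{Re}f\ge0$ on $\{\operatorname{Re}t>0\}$. Suppose that $|f-1|\le\delta<1$ on $[T,2T]$ and that $0\le f(y)\le1/2$ for some $y>0$. Then $\max(y/T,T/y)\ge c\log(1/\delta)$.

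*Proof.* Rescale so that $T=1$. The function $h=(1-f)/(1+f)$ satisfies $|h|\le1$ everywhere, $|h|\le\delta$ on $[1,2]$, and $h(y)\ge1/3$. Let
$$v(t)=\int_1^2\log\Big|\frac{t+a}{t-a}\Big|\,da .$$
In the right half-plane, $v$ is bounded, continuous, and harmonic off $[1,2]$. It vanishes on the imaginary axis and at infinity. The maximum principle gives $\log|h|\le(\log\delta)\,v/\sup v$. Evaluate at $y$ and use $v(y)\ge\min(y,1/y)$. ∎

**Lemma B.2.** There is $\delta_0>0$ with the following property. Let $P(t)=\prod_{k=1}^r(1+u_kt^2)^{1/2}$ with $u_k\ge0$. Let $T\ge1$ and $e^{-2T}\le\delta\le\delta_0$. If $|P(t)/\cosh t-1|\le\delta$ on $[T,3T]$, then $r\ge cT\log(1/\delta)$.

*Proof.* Put $f=(\log P)'=\sum u_kt/(1+u_kt^2)$. Each nonzero term equals $(t+1/(u_kt))^{-1}$, so $\operatorname{Re}f\ge0$ in the right half-plane. For $t>0$, termwise comparison gives
$$f\le r/t,\qquad|f'|\le f/t\le2t^{-2}\log P.\tag{8}$$
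On $[T,3T]$, the function $g=\log P-t+\log2$ satisfies $|g|\le3\delta$ and hence $|g''|\le4$. Taylor's formula with step $\sqrt\delta$ gives $|f-1|=|g'|\le8\sqrt\delta$ on $[T,2T]$. For small $\delta_0$ this is at most $\delta^{1/4}\le1/2$. In particular $f(T)\ge1/2$, so $T\le2r$. Apply Lemma B.1 with $y=2r$. ∎

We also use an elementary fact.

$(*)$ A $2$-Lipschitz function on an interval of length at least one, with $L^1$ norm at most $\eta\le1$, is bounded by $C\sqrt\eta$.

### B.2 Minors and resolvents

From now on $M_k=2A$ and $\tilde M_k=2\tilde A$ denote the doubled true and generated areas in dimension $k$. The law of $M_k$ is invariant under orthogonal conjugation. If $\Lambda$ has nonzero eigenvalues $\pm it_1,\pm it_2,\dots$, then [HS83]
$$\mathbb E\,e^{i\langle\Lambda,M_k\rangle}=\prod_a\operatorname{sech}t_a.\tag{9}$$
For a real antisymmetric matrix $M$ and $z\ge1$, we have $\|(z+M)^{-1}\|\le1/z$. Define
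$$\Delta_z(M)=\sum_i\Big|(z+M)^{-1}_{ii}-\frac1{z+1}\Big|.$$
Part 2 below is a quantitative counterpart of the Cauchy limit in [DO26].

**Lemma B.3.**

1. For even $k$, $\mathbb E\det M_k=1$ and $\mathbb E(\det M_k)^2=2k+1$.
2. For all $k$ and $z\ge1$, $\mathbb E\Delta_z(M_k)\le C\sqrt k$.

*Proof.* Let $k=2j$, and let $\pm i\nu_1,\dots,\pm i\nu_j$ be the eigenvalues of $M_k$. The Harish-Chandra formula (see [DO26, Lemma A.3]) states that the average of $e^{i\langle\Lambda,OM_kO^\top\rangle}$ over $O\in O(k)$ is a constant multiple of
$$\frac{\det[\cos(t_a\nu_b)]_{a,b\le j}}{\prod_{a<b}(t_a^2-t_b^2)(\nu_a^2-\nu_b^2)}.$$
Expand the cosines, apply Cauchy–Binet, and normalise at $\Lambda=0$. In terms of Schur polynomials $s_\lambda$, the average is
$$\sum_\lambda\frac{(-1)^{|\lambda|}}{c_\lambda}s_\lambda(t^2)s_\lambda(\nu^2),\qquad c_\lambda=\prod_{a=1}^j\frac{(2(\lambda_a+j-a))!}{(2(j-a))!}.$$

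Write $\cosh t=\prod_l(1+y_lt^2)$, so that the elementary symmetric functions of $y$ are $e_a=1/(2a)!$. By Cauchy's identity, (9) equals $\sum_\lambda(-1)^{|\lambda|}s_\lambda(t^2)s_\lambda(y)$. All moments are finite, and comparing Taylor coefficients gives $\mathbb Es_\lambda(\nu^2)=c_\lambda s_\lambda(y)$. The partitions $(1^j)$ and $(2^j)$ yield
$$\mathbb E\det M_k=k!\,e_j=1,\qquad\mathbb E(\det M_k)^2=\tfrac12k!\,(k+2)!\,(e_j^2-e_{j-1}e_{j+1})=2k+1 .$$

For part 2 we may assume $k\ge2$. Expanding in principal minors gives $\mathbb E\det(z+M_k)\le(z+1)^k$. For independent standard Gaussian vectors $\xi,\xi'$,
$$\det(1+M_k/z)^{-1}=\mathbb E_{\xi,\xi'}\,e^{i\xi^\top M_k\xi'/z}.$$
The nonzero eigenvalues of $\xi\wedge\xi'$ are $\pm i\Gamma$, where $\Gamma$ is a product of independent $\chi_k$ and $\chi_{k-1}$ variables. By the duplication formula, $\Gamma$ has the Gamma law with shape $k-1$ and scale one. Hence (9) gives
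$$\mathbb E\det(z+M_k)^{-1}=z^{-k}\,\mathbb E\operatorname{sech}(\Gamma/z)\le2z^{-k}(1+1/z)^{1-k}\le4(z+1)^{-k}.$$

Thus $g(z)=\log\det(z+M_k)-k\log(z+1)$ satisfies $\mathbb E|g|\le\mathbb E(e^g+e^{-g})\le5$. Also $|g''|\le2k$. Taylor's formula with step $k^{-1/2}$ gives
$$\mathbb E\Big|\operatorname{tr}(z+M_k)^{-1}-\frac k{z+1}\Big|=\mathbb E|g'(z)|\le11\sqrt k .$$
Finally, if $\|R\|\le1$ and $v$ is uniform on the unit sphere, then $v^\top Rv$ has mean $k^{-1}\operatorname{tr}R$ and variance at most $2/k$. By orthogonal invariance, each diagonal resolvent entry is within $\sqrt{2/k}$ of the normalised trace in $L^2$. ∎

## C Proofs of the Lower Bounds

### C.1 Proof of Proposition 4.1

Let $d$ be large and $r\le d\log d$. Suppose that $d_{\rm TV}(\tilde A,A)<1-2e^{-\sqrt d/8}$. We show that $r\ge c\,d\log d$.

*Step 1: concentration.* Changing one node, or one Brownian coordinate, changes the resolvent by a matrix of rank at most $2$ and norm at most $2$. So it changes $\Delta_z$ by at most $4$. For $k\le d$, the bounded differences inequality [BLM13] shows that each one-sided deviation of size $d^{3/4}$ has probability at most $e^{-\sqrt d/8}$. This holds for both $M_k$ and $\tilde M_k$. Since $\mathbb E\Delta_z(M_k)\le d^{3/4}$ by Lemma B.3, the event $\{\Delta_z>2d^{3/4}\}$ would contradict our assumption unless
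$$\mathbb E\Delta_z(\tilde M_k)\le3d^{3/4}\qquad(k\le d,\ z\ge1).\tag{10}$$

*Step 2: a larger sample.* Put $D=\max(2r,d)$, $p=d/(2D)$ and $M=\tilde M_D$. Then $M$ has rank at most $D/2$, and $2\le1/p\le4\log d$. Independently of $M$, include each index in a set $S$ independently with probability $p$. Fix $z\in[1,4]$. Since $\mathbb P(|S|>d)\le e^{-d/6}$, (10) gives $\mathbb E\Delta_z(M_S)\le4d^{3/4}$.

Let $G$ be $(z+M_S)^{-1}$, padded with zeros to size $D\times D$. Define $G_i$ in the same way from $S\setminus\{i\}$. Let $\mathbf e_i$ be the coordinate vectors and $a_i^\top$ the rows of $M$. Put
$$q_i=a_i^\top G_ia_i,\qquad v_i=\mathbf e_i^\top-a_i^\top G_i .$$
Neither depends on whether $i\in S$. Antisymmetry gives $q_i=z|a_i^\top G_i|^2\ge0$, so $|v_i|^2=1+q_i/z$. For $i\in S$, the Schur complement formula gives $\mathbf e_i^\top G=v_i/(z+q_i)$. In particular,
$$\mathbb E\Delta_z(M_S)=p\sum_i\mathbb E\Big|\frac1{z+q_i}-\frac1{z+1}\Big|.$$
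Consequently $U=\sum_i\min(|q_i-1|,1)$ satisfies $\mathbb EU\le CDd^{-1/4}$.

*Step 3: the resolvent of $M$.* Define $\omega\ge z$ by $\omega+1=(z+1)/p$. Put $R=(\omega+M)^{-1}$ and $Q=(\omega+M)G-I$, so that $G-R=RQ$. The $i$th row of $Q$ is $\zeta_iv_i$, where
$$\zeta_i=\frac{\omega-z}{z+q_i}\quad(i\in S),\qquad\zeta_i=-1\quad(i\notin S).$$
We have $|\zeta_i|\le\omega$, and the choice of $\omega$ gives
$$\mathbb E\big[\zeta_i\mid M,\,S\setminus\{i\}\big]=(1-p)\frac{1-q_i}{z+q_i}.$$

Write $Q=Q'+Q''$, where $Q'$ keeps the rows with $q_i\le2$. On these rows $|v_i|\le\sqrt3$. Since $\operatorname{tr}(RQ')=\sum_{q_i\le2}\zeta_iv_iR\mathbf e_i$, we obtain
$$\big|\mathbb E[\operatorname{tr}(RQ')\mid M]\big|\le\sqrt3\,\mathbb E[U\mid M],\qquad\|RQ'\|_{\rm HS}\le\sqrt{3D}.$$
The rows of $Q''$ may be large. However, $RQ''=G-R-RQ'$ has Hilbert–Schmidt norm at most $4\sqrt D$, and it has rank at most $U$. So $|\operatorname{tr}(RQ'')|\le4\sqrt{UD}$.

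Also $\mathbb E[\operatorname{tr}G\mid M]$ differs from $pD/(z+1)=D/(\omega+1)$ by at most $\mathbb E[U\mid M]$. Taking traces in $G-R=RQ$ and conditioning on $M$, we conclude that
$$\mathbb E\Big|\frac1D\operatorname{tr}(\omega+M)^{-1}-\frac1{\omega+1}\Big|\le Cd^{-1/8}.\tag{11}$$

*Step 4: the zero eigenvalues.* As $z$ ranges over $[1,4]$, $\omega$ covers $[T,2T]$, where $T=2/p\le8\log d$. Integrate (11) and apply $(*)$. For some realisation of $M$, the function $h(\omega)=D^{-1}\operatorname{tr}(\omega+M)^{-1}$ is within $d^{-1/17}$ of $1/(\omega+1)$ throughout $[T,2T]$. Then $f=1/h-\omega$ satisfies $|f-1|\le d^{-1/18}$ there.

The eigenvalues of $M$ are imaginary, so Cauchy–Schwarz gives $\operatorname{Re}h\ge(\operatorname{Re}\omega)|h|^2$. Thus $\operatorname{Re}f\ge0$ in the right half-plane. At least half of the eigenvalues vanish, so $h(1/2)\ge1$ and $f(1/2)\le1/2$. Lemma B.1 gives $4D/d=T\ge c\log d$. For large $d$ this forces $D=2r$, and the result follows. ∎

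### C.2 Proof of Proposition 4.2

We use the following result [AASV21, Theorem 11]. Let $M+M^\top\succeq0$, and give each $k$-element set $S$ a weight $\mu(S)\propto\det M_S$. Consider the reversible chain that deletes two uniformly chosen elements and then moves to a $k$-element superset chosen in proportion to $\mu$. Its relaxation time is at most $k^a$, for $k\ge2$ and an absolute constant $a$.

Apply the Poincaré inequality to an indicator function. For any partition of the $k$-element sets into families $\mathcal G$ and $\mathcal B$, we get
$$\min(\mu(\mathcal G),\mu(\mathcal B))\le E_k:=2k^a\sum\mu(S),\tag{12}$$
where the sum is over pairs $S\in\mathcal G$, $S'\in\mathcal B$ with $|S\setminus S'|\le2$.

Take $C_1$ large. Put $D=\lceil\varepsilon^{-1/16}\rceil\ge d$, $M=\tilde M_D$ and $\eta=\varepsilon^{1/64}$. For even $k$ with $2\le k\le d$, let
$$\mu(S)=\binom Dk^{-1}\det M_S\ge0,\qquad\mathcal G=\{S:\det M_S\le\varepsilon^{-1/2}\},$$
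and let $\mathcal B$ be the complement of $\mathcal G$.

*Step 1: the mean minor.* Let $h=\det\tilde M_k\cdot\mathbf 1\{\det\tilde M_k\le\varepsilon^{-1/2}\}$. The hypothesis and Lemma B.3(1) give
$$|\mathbb Eh-1|\le4d\varepsilon^{1/2},\qquad\mathbb Eh^2\le4d,\qquad\mathbb P(\det\tilde M_k>\varepsilon^{-1/2})\le4d\varepsilon .$$
The variable $\mu(\mathcal G)$ is a $U$-statistic of the nodes with kernel $h$, so its variance is at most $(k/D)\mathbb Eh^2$ [Hoe48]. Hence $\mathbb E|\mu(\mathcal G)-1|\le Cd\varepsilon^{1/32}$. Each $S'$ occurs in at most $d^2D^2$ pairs in (12), so
$$\mathbb EE_k\le2d^a\cdot d^2D^2\cdot\varepsilon^{-1/2}\cdot4d\varepsilon\le Cd^{a+3}\varepsilon^{3/8}.$$

Sum over $k$ and use $\varepsilon\le d^{-C_1}$. Some realisation of $M$ satisfies $|\mu(\mathcal G)-1|+E_k\le\eta<1/2$ for all these $k$ at once. Fix it. Then $\mu(\mathcal G)>E_k$, so (12) forces $\mu(\mathcal B)\le E_k$. The mean of all $k\times k$ principal minors is therefore within $\eta$ of one.

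*Step 2: the characteristic polynomial.* The polynomial $P(t)=\det(I+tM/D)=\sum_jp_jt^{2j}$ has the form required in Lemma B.2. Put $J=\lfloor d/2\rfloor$. Since $d^2/D\le\eta$, Step 1 gives
$$|(2j)!\,p_j-1|\le2\eta\qquad(j\le J).$$
As a polynomial in $t^2$, $P$ has only negative real zeros, so its coefficients are log-concave. For $0\le t\le J/2$, each term after the $J$th is therefore at most $p_Jt^2/p_{J-1}\le1/4$ times its predecessor. The sum of these terms is at most $2t^{2J}/(2J)!\le2(e/4)^{2J}$. The corresponding tail of $\cosh t$ is at most $(e/4)^{2J}$.

Since $L\le d\le3J$, we have $(e/4)^{2J}\le e^{-J/3}\le\eta$. Thus $|P(t)/\cosh t-1|\le5\eta$ on $[0,J/2]$. Both $d$ and $L$ are large when $C_1$ is large, so Lemma B.2 applies with $T=J/6$ and $\delta=5\eta$. It gives $r\ge c\,dL$. ∎

### C.3 Proof of Proposition 4.3

*Step 1: raising the dimension.* Let $B$ be the block of $\tilde M_{p+q}$ whose rows are the first $p$ nodes and whose columns are the other $q$. Put $\Psi(\alpha,\beta)=\mathbb Ee^{i\alpha^\top B\beta}$. For the true area, (9) shows that this quantity is $\operatorname{sech}(|\alpha||\beta|)$. Define
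$$\delta(p,q)=\sup_{\alpha\in\mathbb R^p,\ \beta\in\mathbb R^q}\big|\operatorname{Re}\Psi(\alpha,\beta)-\operatorname{sech}(|\alpha||\beta|)\big|\le2 .$$
This is symmetric and nondecreasing in $p$ and $q$, and $\delta(4,4)\le2\varepsilon$.

Fix $\beta$. Given the column nodes, the entries of $B\beta$ are i.i.d., with some conditional characteristic function $\psi$. Thus $\Psi(\alpha,\beta)=\mathbb E\prod_a\psi(\alpha_a)$. Let $\rho=\sqrt{x^2+y^2}$. Expanding $\mathbb E|\psi(x)\psi(y)-\psi(\rho)|^2$ gives the values of $\operatorname{Re}\Psi(\cdot,\beta)$ at
$$(x,y,-x,-y),\quad(x,y,-\rho),\quad(-x,-y,\rho),\quad(\rho,-\rho),$$
with signs $+,-,-,+$. These vectors have equal length, so the expectation is at most $4\delta(4,q)$.

Merge the coordinates of $\alpha$ one at a time, using $|\psi|\le1$. This yields
$$\delta(p,q)\le2(p-1)\sqrt{\delta(4,q)}+\delta(1,q)\le2p\sqrt{\delta(4,q)}.$$
Applying this to the rows and then to the columns gives $\delta(D,D)\le4D^{3/2}\varepsilon^{1/4}$.

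*Step 2: Gaussian test vectors.* Take $p=q=D=\lceil\varepsilon^{-1/8}\rceil$ and $P(t)=\det(I+t^2B^\top B/D^2)^{1/2}$. As $B$ has rank at most $r$, this has the form required in Lemma B.2. For independent standard Gaussian vectors $\xi,\xi'\in\mathbb R^D$, we have $1/P(t)=\mathbb E_{\xi,\xi'}e^{it\xi^\top B\xi'/D}$. Also $\mathbb E\big||\xi||\xi'|/D-1\big|\le CD^{-1/2}$. Therefore
$$\big|\mathbb E[1/P(t)]-\operatorname{sech}t\big|\le\delta(D,D)+CtD^{-1/2}.$$

By the matrix determinant lemma, deleting a row or column $v$ of $B$ changes $1/P(t)$ by at most
$$\min(1,t^2|v|^2/D^2)\le\sum_l\min(1,t^2v_l^2/D^2).$$
An entry of the true matrix has fourth moment $5$, so each summand has second moment at most $\varepsilon+5t^4/D^4$. The Efron–Stein inequality [BLM13], applied to the $2D$ independent nodes, gives $\operatorname{Var}(1/P(t))\le2D^3\varepsilon+10t^4/D$. Altogether,
$$\mathbb E\big|1/P(t)-\operatorname{sech}t\big|\le Ct^2\varepsilon^{1/16}\qquad(t\ge1).$$

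*Step 3: conclusion.* Put $T=L/200$. By (8), $1/P$ is $1$-Lipschitz on $[1,\infty)$. Integrate over $[T,3T]$ and apply $(*)$. For some realisation of $B$,
$$|1/P(t)-\operatorname{sech}t|\le CL^{3/2}\varepsilon^{1/32}\qquad(T\le t\le3T).$$
On this interval $\cosh t\le\varepsilon^{-3/200}$. For large $L$ it follows that $|P(t)/\cosh t-1|\le\varepsilon^{1/100}=e^{-2T}$. Lemma B.2 gives $r\ge cL^2$. ∎
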